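\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.3in]{geometry}

\newtheorem{result}{Result}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\ha}{\hat a}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indc}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\obj}{\textnormal{obj}}
\newcommand{\yn}{y_{\textnormal{new}}}
\newcommand{\xn}{x_{\textnormal{new}}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{A short proof of the exact high-dimensional asymptotics\\ for Support Vector Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The soft-margin Support Vector Machine (SVM), trained on $n$ Gaussian data points in dimension $p$, has an explicit limit as $p/n\to\delta$. \citet{liu} derived heuristic formulas for (1) the distributions of the coefficients and of the margins, (2) the fraction of data points exactly on the margin boundary, (3) the optimal objective value, and (4) the test error. We give a short proof of all of them, with almost sure convergence, for every $\delta>0$, every positive penalty and every dependence of the label on one linear combination of the features. We also prove that the limiting parameters exist and are unique. The proof leaves out a single data point and works directly with the hinge loss. It needs no Gaussian comparison inequality, message passing, smoothing or resolvent estimate.
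\end{abstract}

\section{Introduction}\label{sec:intro}
The SVM is a basic example of a classifier defined by a non-smooth loss. When the sample size and the dimension are comparable, the kink of the loss matters, because a positive fraction of the data sits exactly on it. \citet{liu} proposed equations for this fraction and for the other main features of the SVM. He obtained them by a heuristic leave-one-out calculation and checked them by simulation. In this paper we prove his results from textbook facts about Gaussian and independent random variables.

The closest rigorous works use Gordon's inequality in the form of the convex Gaussian min-max theorem \citep{gordon,tah}. In this way \citet{aubin} find the limiting overlaps and test error for ridge-penalized convex losses, \citet{taheri} prove that the limiting equations have a unique solution for a broad class of losses, and \citet{loureiro} describe the coefficients and the margins under general covariances. See also \citet{kammoun} for the SVM on Gaussian mixtures. That route needs the comparison theorem, followed by the analysis of an auxiliary random min-max problem. Moreover, weak convergence of the margins bounds the number of points on the boundary only from above, so counting them takes a further argument. For quantile regression, \citet{gibbs} treat the dual variables by Gaussian comparison. Other routes, through leave-one-out expansions \citep{elkaroui18}, the Kac--Rice formula \citep{asgari} or a Hamilton--Jacobi equation \citep{zhang}, assume a smooth loss. Many of these works cover models that ours does not.

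Our proof is short because it takes advantage of the kink. Under a linear tilt of the objective, the Jacobian of the SVM solution is a multiple of an orthogonal projection. Its trace, which for a smooth loss is the trace of a random inverse Hessian, is therefore given by the number of points on the boundary. One union bound shows that this number is stable under small perturbations. That bound yields both the leave-one-out formula and the almost sure convergence of the count. The limiting equations then follow from the optimality condition, without leaving out a feature.

Several ingredients are borrowed. Leave-one-out calculations appear in \citet{opper} for the SVM and in \citet{elkaroui13} for regression; the latter also use rotational invariance as we do. Applying Stein's identity and the Poincar\'e inequality to the solution map, with the proximal parameter identified as a trace, is the approach of \citet{bellecshen} and \citet{bellec} for differentiable losses. The projection formula is the analogue of the degrees-of-freedom formula for the Lasso \citep{tt}, and stability of the active set underlies the leave-one-out analysis of $\ell_1$ penalties in \citet{auddy}. Our union bound adapts the sample compression argument of \citet{lw}. Our uniqueness argument is a form of the convexity in $L^2$ used by \citet{mrsy} and \citet{bk}.

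\subsection{Problem formulation}
Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d.\ pairs with $x_i\sim N(0,I_p)$ and $y_i\in\{+1,-1\}$, and put $z_i=y_ix_i/\sqrt p$. For a fixed $\lambda>0$, the SVM is
\[\ha=\arg\min_{a\in\R^p}\ \sum_{i=1}^n(1-z_i^Ta)_++\lambda\norm{a}^2 .\]
We let $n\to\infty$ with $p=p(n)$ and $p/n\to\delta\in(0,\infty)$, and we determine the limits of:
\begin{itemize}
\item[1] the empirical distribution of the coefficients $\ha(j)$;
\item[2] the empirical distribution of the margins $L_i=z_i^T\ha$, and the fraction $n_b/n$, where $n_b=\#\{i:L_i=1\}$;
\item[3] the objective value $\obj_n=\frac1n\big(\sum_i(1-L_i)_++\lambda\norm{\ha}^2\big)$;
\item[4] the probability of misclassifying an independent pair $(\xn,\yn)$.
\end{itemize}
Section~\ref{sec:null} states the results for labels that are pure noise, and Section~\ref{sec:signal} for labels that carry a signal. They are numbered as in \citet{liu}. The complete proof is in Appendix~\ref{sec:proof}.

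\subsection{Notations}
We write $m_+=\max(m,0)$ and $[n]=\{1,\dots,n\}$. The letter $Z$ stands for a standard normal variable independent of everything else, and $\norm{\cdot}$ for the Euclidean or operator norm. For $\gamma\ge0$ let
\[f_\gamma(m)=\min(\max(1,m),m+\gamma).\]
Our test functions are those of \citet{bm}, the class suggested in \citet{liu}: for $q\ge2$, we write $\psi\in\mathrm{PL}(q)$ if $|\psi(s)-\psi(t)|\le C(1+|s|+|t|)^{q-1}|s-t|$ for all $s,t$. Positive constants $C,c$ do not depend on $n$ and may change from line to line. All almost sure limits come from the Borel--Cantelli lemma, so they hold however the data sets for different $n$ are coupled.

\section{The SVM under the global null}\label{sec:null}
Suppose that $y$ is a fair sign, independent of $x$. The limit is described by two equations in the unknowns $\gamma,\sigma>0$:
\begin{equation}\label{eq:null}
\begin{aligned}
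(2\lambda\gamma-1)\delta+1&=\Prob(\sigma Z\le1-\gamma)+\Prob(\sigma Z\ge1),\\
\frac{\sigma^2\delta}{\gamma^2}&=\Prob(\sigma Z\le1-\gamma)+\E\Big(\frac{1-\sigma Z}{\gamma}\Big)^2\indc{1-\gamma\le\sigma Z\le1}.
\end{aligned}
\end{equation}
We will show that they have exactly one solution $(\gamma_*,\sigma_*)$, and that the following statements hold for every $q\ge2$ and $\psi\in\mathrm{PL}(q)$.

\begin{result}\label{r1}
Almost surely, $\frac1p\sum_{j=1}^p\psi(\ha(j))\to\E\psi(\sigma_*Z)$.
\end{result}
\begin{result}\label{r2}
Almost surely, $\frac1n\sum_{i=1}^n\psi(L_i)\to\E\psi(f_{\gamma_*}(\sigma_*Z))$.
\end{result}
\begin{result}\label{r3}
Almost surely, $n_b/n\to(1-2\lambda\gamma_*)\delta$.
\end{result}
\begin{corollary}\label{c1}
Almost surely, $\obj_n\to\E(1-f_{\gamma_*}(\sigma_*Z))_++\lambda\delta\sigma_*^2$.
\end{corollary}
\noindent All of this is a special case of the next section.

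\section{The SVM with signaled data}\label{sec:signal}
Now suppose that
\[\Prob(y=1\mid x)=\ell(a_0^Tx/\sqrt p),\]
where $a_0\in\R^p$ is deterministic with $\norm{a_0}^2=p$, and $\ell:\R\to[0,1]$ is any fixed measurable function. Let $V$ be distributed as $ya_0^Tx/\sqrt p$; this law does not depend on $p$. For $\alpha\in\R$ and $\gamma,\sigma>0$, put $H=\alpha V+\sigma Z$ and consider the equations
\begin{equation}\label{eq:signal}
\begin{aligned}
(2\lambda\gamma-1)\delta+1&=\Prob(H\le1-\gamma)+\Prob(H\ge1),\\
\frac{\sigma^2\delta}{\gamma^2}&=\Prob(H\le1-\gamma)+\E\Big(\frac{1-H}{\gamma}\Big)^2\indc{1-\gamma\le H\le1}.
\end{aligned}
\end{equation}
The value of $\alpha$ is selected by minimizing, over their solutions,
\[R(\alpha,\gamma,\sigma)=\E(1-f_\gamma(H))_++\lambda\delta(\alpha^2+\sigma^2).\]

\begin{proposition}\label{prop}
For each $\alpha$, the system \eqref{eq:signal} has exactly one solution $(\gamma_\alpha,\sigma_\alpha)\in(0,\infty)^2$. The function $\alpha\mapsto R(\alpha,\gamma_\alpha,\sigma_\alpha)$ has exactly one minimizer $\alpha_*$.
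\end{proposition}
\noindent Write $(\gamma_*,\sigma_*)=(\gamma_{\alpha_*},\sigma_{\alpha_*})$, and again let $q\ge2$ and $\psi\in\mathrm{PL}(q)$.

\begin{result}\label{r4}
If $\frac1p\sum_j|a_0(j)|^q$ is bounded, which is automatic for $q=2$, then almost surely
\[\frac1p\sum_{j=1}^p\psi\big(\ha(j)-\alpha_*a_0(j)\big)\to\E\psi(\sigma_*Z).\]
\end{result}
\begin{result}\label{r5}
Almost surely, $\frac1n\sum_{i=1}^n\psi(L_i)\to\E\psi(f_{\gamma_*}(\alpha_*V+\sigma_*Z))$.
\end{result}
\begin{result}\label{r6}
Almost surely, $n_b/n\to(1-2\lambda\gamma_*)\delta$.
\end{result}
\begin{result}\label{r7}
Almost surely, $\Prob(\yn\xn^T\ha<0\mid\ha)\to\Prob(\alpha_*V+\sigma_*Z<0)$.
\end{result}
\begin{corollary}\label{c2}
Almost surely, $\obj_n\to R(\alpha_*,\gamma_*,\sigma_*)$.
\end{corollary}

\noindent For $q>2$, the condition in Result~\ref{r4} keeps a few large entries of $a_0$ from dominating the average. It is implied by the moment condition that \citet{bm} place on the signal for the same test functions.

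\paragraph{Where the equations come from} Let $h$ be the margin of the first data point under the SVM trained without it. Then $h$ is distributed approximately as $H$. Putting the point back has exactly the effect of subtracting $u_1z_1^Ta$ from the objective, where $u_1\in[0,1]$ is its Lagrange multiplier. The solution is free to move in the $p-n_b$ directions orthogonal to the boundary points, so
\[L_1\approx h+\gamma u_1,\qquad \gamma=\frac{1-n_b/p}{2\lambda}.\]
Thus the point lands on the boundary when $1-\gamma\le h\le1$. The probability of this event must be $n_b/n$, which is the first equation of \eqref{eq:signal}. The second equation and the choice of $\alpha$ come from multiplying the optimality condition by $\ha$ and by $a_0$.

\appendix

\section{A proof of the results in Section~\ref{sec:null} and Section~\ref{sec:signal}}\label{sec:proof}
We work in the setting of Section~\ref{sec:signal}, with $n$ large. Let $X$ be the matrix with rows $z_i^T$. We use the following standard facts.
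\begin{itemize}
\item \emph{Stein's identity and the Poincar\'e inequality.} Let $x\sim N(0,I_p)$. Then $\E x^TF(x)=\E\dv F(x)$ for Lipschitz $F:\R^p\to\R^p$, and $\Var g(x)\le\E\norm{\nabla g(x)}^2$ for locally Lipschitz $g:\R^p\to\R$ of polynomial growth \citep{stein,blm}.
\item \emph{The norm of a Gaussian matrix.} There is a constant $C_0$ with $\Prob(\norm X>C_0)\le2e^{-n}$ \citep[Theorem 4.4.5]{vershynin}. The signs $y_i$ do not affect the norm.
\item \emph{Bounded differences.} If every data set $(z_1,\dots,z_n)$ in an event $A$ differs from every data set in an event $B$ in at least $r$ points, then
\begin{equation}\label{eq:hamming}
\Prob(A)\Prob(B)\le e^{-r^2/n}.
\end{equation}
Indeed, by inner regularity we may take $A$ compact. If $\mu$ is the mean Hamming distance to $A$, the bounded differences inequality \citep[Theorem 6.2]{blm} gives $\Prob(A)\le e^{-2\mu^2/n}$ and $\Prob(B)\le e^{-2(r-\mu)_+^2/n}$.
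\end{itemize}

We also need two properties of the data. First, since $z_i=\pm x_i/\sqrt p$, the law of $z_i$ is at most twice the measure $N(0,I_p/p)$. Likewise the law of $V$ is at most twice $N(0,1)$. In particular both have densities. So almost surely any $p$ or fewer of the $z_i$ are linearly independent, and no $p+1$ of them lie on a hyperplane $\{z:z^Ta=1\}$.

Second, put $\alpha(a)=a_0^Ta/p$ and $\sigma(a)=\norm{a-\alpha(a)a_0}/\sqrt p$. Both are $p^{-1/2}$-Lipschitz in $a$. The component of $x_i$ orthogonal to $a_0$ is a centered Gaussian vector independent of $(a_0^Tx_i,y_i)$. Hence, for fixed $a$,
\begin{equation}\label{eq:fresh}
(z_i^Ta_0,\ z_i^Ta)\overset{d}{=}(V,\ \alpha(a)V+\sigma(a)Z).
\end{equation}

\subsection{The tilted SVM}
For $J\subseteq[n]$ and $\theta\in\R^p$, define
\[a_J(\theta)=\arg\min_a\ \sum_{i\in J}(1-z_i^Ta)_++\lambda\norm a^2-\theta^Ta .\]
Thus $\ha=a_{[n]}(0)$. Comparison with $a=0$ shows that $\norm{a_J(0)}^2\le n/\lambda$. A vector $a$ equals $a_J(\theta)$ if and only if there are multipliers $u_i\in[0,1]$ such that
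\begin{equation}\label{eq:kkt}
2\lambda a=\theta+\sum_{i\in J}u_iz_i,\qquad u_i=1\text{ if }z_i^Ta<1,\qquad u_i=0\text{ if }z_i^Ta>1 .
\end{equation}
It follows that any set $I\subseteq J$ of points can be traded for a tilt:
\begin{equation}\label{eq:trade}
a_J(\theta)=a_{J\setminus I}\Big(\theta+\sum_{i\in I}u_iz_i\Big).
\end{equation}
Since the objective is $2\lambda$-strongly convex, we also have
\begin{equation}\label{eq:lip}
\norm{a_J(\theta)-a_J(\theta')}\le\norm{\theta-\theta'}/(2\lambda).
\end{equation}
Let $N_J(\theta)=\#\{i\in J:z_i^Ta_J(\theta)=1\}$. Almost surely the points counted here are linearly independent for all $J$ and $\theta$. So $N_J(\theta)\le p$, and the multipliers are unique.

\begin{lemma}\label{lem:div}
Almost surely, $\dv a_J(\theta)=(p-N_J(\theta))/(2\lambda)$ for almost every $\theta$.
\end{lemma}
\begin{proof}
Group the tilts $\theta$ according to the signs ($+$, $0$ or $-$) of the numbers $z_i^Ta_J(\theta)-1$, $i\in J$. There are finitely many classes, and each is convex by \eqref{eq:kkt}. So almost every $\theta$ is interior to its class. Fix a class, and let $P$ be the projection onto the orthogonal complement of the $z_i$ with sign $0$. For $\theta,\theta'$ in the class, $P$ fixes $a_J(\theta)-a_J(\theta')$, and the multipliers of the points with nonzero sign agree. Applying $P$ to \eqref{eq:kkt} gives $2\lambda(a_J(\theta)-a_J(\theta'))=P(\theta-\theta')$. The trace of $P$ is $p-N_J(\theta)$.
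\end{proof}

\subsection{Few points narrowly miss the boundary}
Put $\varepsilon=(\log n)^{-2}$ and $k=\lceil n/\log n\rceil$. Call a vector $m$ \emph{separated} if fewer than $2k$ of its entries satisfy $0<|m_i-1|\le\varepsilon$. If $m$ and $m'$ are both separated, then
\begin{equation}\label{eq:count}
\big|\#\{i:m_i=1\}-\#\{i:m_i'=1\}\big|\le2k+\norm{m-m'}^2/\varepsilon^2,
\end{equation}
because $m_i=1\ne m_i'$ forces either $0<|m_i'-1|\le\varepsilon$ or $|m_i-m_i'|>\varepsilon$.

\begin{lemma}\label{lem:sep}
For all large $n$, all $J$ and all deterministic $\theta$, the vector $(z_i^Ta_J(\theta))_{i\in J}$ is separated with probability at least $1-3e^{-k}$.
\end{lemma}
\begin{proof}
Suppose that it is not separated and that $\norm X\le C_0$. Then there is a set $I\subseteq J$ of $k$ points whose margins all lie in $[1-\varepsilon,1)$ or all lie in $(1,1+\varepsilon]$. These points have a common multiplier $s\in\{0,1\}$. By \eqref{eq:trade}, the solution equals
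\[a=a_{J\setminus I}(\theta+sk\bar z),\qquad\text{where }\ \bar z=\frac1k\sum_{i\in I}z_i .\]
We have $k/4\le\norm{Xa}^2\le C_0^2\norm a^2$, and each of the $k$ margins is within $\varepsilon$ of their average. Therefore
\begin{equation}\label{eq:event}
a\ne0\qquad\text{and}\qquad\sum_{i\in I}\big((z_i-\bar z)^Ta\big)^2\le4C_0^2\varepsilon^2\norm a^2 .
\end{equation}

Now fix $(I,s)$ and define $a$ by the formula above. To bound the probability of \eqref{eq:event}, we may assume at the cost of a factor $2^k$ that the $z_i$, $i\in I$, have law $N(0,I_p/p)$. Then $(z_i-\bar z)_{i\in I}$ is independent of $\bar z$ and of the other points, hence of $a$. Given $a$, the sum in \eqref{eq:event} is thus distributed as $\norm a^2\chi^2_{k-1}/p$. The Chernoff bound $\Prob(\chi_d^2\le t)\le(et/d)^{d/2}$, with $t=4C_0^2\varepsilon^2p$, bounds the Gaussian probability of \eqref{eq:event} by $(C/\log^3n)^{(k-1)/2}$.

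There are at most $2\binom nk\le2(e\log n)^k$ pairs $(I,s)$. So the total probability is at most
\[2(2e\log n)^k\Big(\frac{C}{\log^3n}\Big)^{(k-1)/2}=4e\log n\,\Big(\frac{4e^2C}{\log n}\Big)^{(k-1)/2}\le e^{-k}.\]
Adding $\Prob(\norm X>C_0)\le2e^{-n}$ finishes the proof.
\end{proof}

\subsection{Concentration}
From now on $u_i$ denotes the multipliers of $\ha$, and
\[J=\{2,\dots,n\},\qquad h=z_1^Ta_J(0).\]
By \eqref{eq:trade} we have $\ha=a_J(u_1z_1)$, so \eqref{eq:lip} gives $|L_1|\le|h|+\norm{z_1}^2/(2\lambda)$. Given the other points, $|h|$ is the absolute value of a centered normal variable with variance at most $n/(\lambda p)$. Also $p\norm{z_1}^2\sim\chi_p^2$. Hence
\begin{equation}\label{eq:moments}
\sup_n\E|L_1|^q<\infty\ \text{ for every }q\geq 2,\qquad\Prob(|L_1|>\log n)\le Ce^{-c\log^2n}.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $T$ be one of $\alpha(\ha)$, $\sigma(\ha)$, $n_b/n$ and $\frac1n\sum_i\psi(L_i)$, where $\psi\in\mathrm{PL}(q)$. Then $T-\E T\to0$ almost surely.
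\end{lemma}
\begin{proof}
Let $\Omega_n$ be the event that $\norm X\le C_0$, $\max_i|L_i|\le\log n$, and $(L_i)_{i\in[n]}$ is separated. By Lemma~\ref{lem:sep} and \eqref{eq:moments}, $\sum_n\Prob(\Omega_n^c)<\infty$.

Take two data sets in $\Omega_n$ that agree outside a set $I$ of at most $r=n^{2/3}$ points. By \eqref{eq:trade}, both solutions are values of the same map $a_{[n]\setminus I}$, at tilts of norm at most $C_0\sqrt r$. By \eqref{eq:lip},
\[\norm{\ha-\ha'}^2\le Cr,\qquad\sum_{i\notin I}(L_i-L_i')^2\le Cr .\]
Now \eqref{eq:count} gives $|n_b-n_b'|\le r+2k+Cr/\varepsilon^2=o(n)$. The other three statistics change by at most $C(\log n)^q\sqrt{r/n}$. In every case $|T-T'|\le\eta_n$ for a deterministic $\eta_n\to0$.

Let $\mu_n$ be a median of $T$. Apply \eqref{eq:hamming} to $A=\Omega_n\cap\{T\le\mu_n\}$ and $B=\Omega_n\cap\{T>\mu_n+\eta_n\}$. Since $\Prob(A)\ge1/4$, we get $\Prob(B)\le4e^{-n^{1/3}}$. The lower tail is bounded in the same way, so $T-\mu_n\to0$ almost surely. Finally $T$ is bounded in $L^2$, so $\mu_n$ is bounded and $\E T-\mu_n\to0$ by uniform integrability.
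\end{proof}

\subsection{Leaving one point out}
Define the deterministic number $\gamma_n=(1-\E n_b/p)/(2\lambda)$, which lies in $[0,1/(2\lambda)]$.

\begin{lemma}\label{lem:loo}
$L_1-h-\gamma_nu_1\to0$ in probability.
\end{lemma}
\begin{proof}
The vector $\xi=x_1/\sqrt p$ has law $N(0,I_p/p)$ and is independent of the map $a_J$. Put
\[\Delta(t)=\xi^T\big(a_J(t\xi)-a_J(0)\big).\]
Since $\ha=a_J(y_1u_1\xi)$, we have $L_1-h=y_1\Delta(y_1u_1)$. So it suffices to show that $\Delta(t)-\gamma_nt\to0$ in probability, in the supremum norm on $[-1,1]$. By \eqref{eq:lip}, $\Delta$ is Lipschitz with constant $\norm\xi^2/(2\lambda)$, which is bounded in probability. It is therefore enough to treat one fixed nonzero $t\in[-1,1]$.

Let $\E_1$ and $\Var_1$ refer to $x_1$ alone. By \eqref{eq:lip}, the gradient of $\Delta(t)$ in $\xi$ has norm at most $\norm\xi/\lambda$. The Poincar\'e inequality, and Stein's identity together with Lemma~\ref{lem:div}, give
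\begin{equation}\label{eq:stein}
\Var_1\Delta(t)\le\frac1{\lambda^2p},\qquad\E_1\Delta(t)=\frac t{2\lambda}\Big(1-\frac{\E_1N_J(t\xi)}p\Big).
\end{equation}

It remains to compare $N_J(t\xi)$ with $n_b$. By Lemma~\ref{lem:sep}, the vectors $(z_i^Ta_J(t\xi))_{i\in J}$ and $(L_i)_{i\in J}$ are both separated with probability tending to one; for the first we condition on $\xi$. By \eqref{eq:lip}, their distance is at most $\norm X\norm\xi/\lambda\le\norm X^2/\lambda$. So \eqref{eq:count} gives
\[|N_J(t\xi)-n_b|\le1+2k+C/\varepsilon^2=o(n)\]
with probability tending to one. Both counts are at most $p$, so Lemma~\ref{lem:conc} yields $\E|N_J(t\xi)-\E n_b|=o(p)$. With \eqref{eq:stein}, this proves $\E|\Delta(t)-\gamma_nt|\to0$.
\end{proof}

\subsection{Comparing solutions of the equations}
Given a triple $(\alpha,\gamma,\sigma)$ with $\gamma>0$ and $\sigma\geq0$, write
\[H=\alpha V+\sigma Z,\qquad U=\min\big(1,(1-H)_+/\gamma\big),\qquad M=f_\gamma(H)=H+\gamma U .\]
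If $\sigma>0$, then $H$ has a density, and \eqref{eq:signal} is equivalent to
\begin{equation}\label{eq:short}
\Prob(1-\gamma\le H\le1)=(1-2\lambda\gamma)\delta,\qquad\gamma^2\E U^2=\delta\sigma^2 .
\end{equation}
Stein's identity gives $\E UZ=-(\sigma/\gamma)\Prob(1-\gamma\le H\le1)$. So the first equation of \eqref{eq:short} implies
\begin{equation}\label{eq:UZ}
\E UZ=2\lambda\delta\sigma-\delta\sigma/\gamma .
\end{equation}

\begin{lemma}\label{lem:unique}
For each $\alpha$, the system \eqref{eq:signal} has at most one solution. If a solution $(\alpha,\gamma,\sigma)$ also satisfies $\E UV=2\lambda\delta\alpha$, then it is the unique minimizer of $R$ among all triples that solve \eqref{eq:signal}.
\end{lemma}
\begin{proof}
Take two solutions, and mark the second with primes. By the Cauchy--Schwarz inequality and \eqref{eq:short}, $\E U(\gamma'U'-\gamma U)\le(\delta\sigma/\gamma)(\sigma'-\sigma)$. Together with \eqref{eq:UZ}, this gives
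\[\E U(M'-M)\le(\alpha'-\alpha)\E UV+2\lambda\delta\sigma(\sigma'-\sigma).\]
Since $-U$ is a subgradient of the hinge loss at $M$, we have $(1-M')_+-(1-M)_+\ge-U(M'-M)$. Taking expectations and adding the quadratic terms,
\[R'-R\ge(2\lambda\delta\alpha-\E UV)(\alpha'-\alpha)+\lambda\delta\big((\alpha'-\alpha)^2+(\sigma'-\sigma)^2\big).\]
If $\alpha'=\alpha$, we add the same inequality with the two solutions exchanged and get $\sigma'=\sigma$. Then $\gamma'=\gamma$, because in the first equation of \eqref{eq:short} the left side increases with $\gamma$ and the right side strictly decreases. If $\alpha'\ne\alpha$ and $\E UV=2\lambda\delta\alpha$, the inequality gives $R'>R$.
\end{proof}

\subsection{Passing to the limit}
The sequence $(\E\alpha(\ha),\gamma_n,\E\sigma(\ha))$ is bounded. Take any subsequence along which it converges, say to $(\alpha,\gamma,\sigma)$, where $\gamma,\sigma\ge0$. We show that this limit solves \eqref{eq:signal} and minimizes $R$.

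By Lemma~\ref{lem:conc}, $(\alpha(\ha),\sigma(\ha))\to(\alpha,\sigma)$. The same holds in probability for $a_J(0)$, which is within $\norm{z_1}/(2\lambda)$ of $\ha$ and is independent of $z_1$. Put $V_1=z_1^Ta_0$ and $H_1=L_1-\gamma u_1$. Then \eqref{eq:fresh} and Lemma~\ref{lem:loo} give
\[(V_1,H_1)\to(V,H)\quad\text{in distribution},\qquad H=\alpha V+\sigma Z .\]
Checking the three cases $L_1<1$, $L_1=1$ and $L_1>1$ in \eqref{eq:kkt} shows that $L_1=f_\gamma(H_1)$, and that $L_1=1$ exactly when $1-\gamma\le H_1\le1$. By exchangeability and the definition of $\gamma_n$,
\begin{equation}\label{eq:first}
\Prob(1-\gamma\le H_1\le1)=\E n_b/n\to(1-2\lambda\gamma)\delta .
\end{equation}
If $\gamma=0$, the portmanteau theorem would give $\Prob(H=1)\ge\delta$. This is impossible, since $H$ either has a density or is identically zero. So $\gamma>0$. Then $u_1=(f_\gamma(H_1)-H_1)/\gamma$, and hence $(V_1,L_1,u_1)\to(V,M,U)$ in distribution.

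Take the inner product of $2\lambda\ha=\sum_iu_iz_i$ with $a_0$ and with $\ha$, divide by $n$, and take expectations. This gives
\[2\lambda\frac pn\,\E\alpha(\ha)=\E u_1V_1,\qquad2\lambda\frac pn\,\E\big(\alpha(\ha)^2+\sigma(\ha)^2\big)=\E u_1L_1 .\]
The variables $\alpha(\ha)$, $\sigma(\ha)$ and $u_1$ are bounded, and $V_1$ and $L_1$ are bounded in $L^2$. So in the limit $2\lambda\delta\alpha=\E UV$ and $2\lambda\delta(\alpha^2+\sigma^2)=\E UM$. Substituting $M=\alpha V+\sigma Z+\gamma U$, we obtain
\begin{equation}\label{eq:second}
2\lambda\delta\alpha=\E UV,\qquad2\lambda\delta\sigma^2=\sigma\E UZ+\gamma\E U^2 .
\end{equation}
If $\sigma=0$, these identities force $U=0$ and then $\alpha=0$. But then $H=0$ and $U=\min(1,1/\gamma)>0$, a contradiction. So $\sigma>0$.

Now $H$ has a density, so \eqref{eq:first} gives the first equation of \eqref{eq:short}. Inserting \eqref{eq:UZ} into \eqref{eq:second} gives the second. By Lemma~\ref{lem:unique}, $(\alpha,\gamma,\sigma)$ is the unique minimizer of $R$ among the solutions of \eqref{eq:signal}. In particular this minimizer $(\alpha_*,\gamma_*,\sigma_*)$ exists, and the limits above hold along the whole sequence.

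\paragraph{Results~\ref{r5}--\ref{r7} and Corollary~\ref{c2}} By \eqref{eq:moments}, $\E\psi(L_1)\to\E\psi(M)$. Lemma~\ref{lem:conc} turns this limit and \eqref{eq:first} into Results~\ref{r5} and~\ref{r6}. It also gives $\alpha(\ha)\to\alpha_*$ and $\sigma(\ha)\to\sigma_*$ almost surely. Corollary~\ref{c2} follows, since $\norm\ha^2/p=\alpha(\ha)^2+\sigma(\ha)^2$. Result~\ref{r7} follows from \eqref{eq:fresh}, since $\Prob(\alpha V+\sigma Z<0)$ is continuous in $(\alpha,\sigma)$ for $\sigma>0$.

\paragraph{Result~\ref{r4}} Write $\ha=\alpha(\ha)a_0+\sigma(\ha)\sqrt p\,w$, where $w$ is a unit vector orthogonal to $a_0$, drawn uniformly if $\sigma(\ha)=0$. Orthogonal maps that fix $a_0$ preserve the law of the data, so $w$ is uniformly distributed. Take $\rho\geq0$ with $\rho^2\sim\chi^2_{p-1}$ and $\zeta\sim N(0,1)$, independent of each other and of $w$. Then $g=\rho w+\zeta a_0/\sqrt p$ has law $N(0,I_p)$, and
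\[\ha-\alpha_*a_0-\sigma_*g=(s-\sigma_*)g+\big(\alpha(\ha)-\alpha_*-s\zeta/\sqrt p\big)a_0,\qquad s=\sigma(\ha)\sqrt p/\rho .\]
By fourth moment bounds and the Borel--Cantelli lemma, almost surely $\rho^2/p\to1$, $\zeta/\sqrt p\to0$, and the averages of $|g(j)|^q$ and $\psi(\sigma_*g(j))$ converge to their means. So both coefficients on the right tend to zero, and the vector on the left has $\ell_q$ norm $o(p^{1/q})$. By H\"older's inequality, the averages of $\psi(\ha(j)-\alpha_*a_0(j))$ and $\psi(\sigma_*g(j))$ have the same limit.

\paragraph{Proposition~\ref{prop}} It remains only to solve \eqref{eq:short} for an arbitrary $\alpha$; this was not needed above. For each $\sigma>0$, the first equation has a unique root $\gamma\in(0,1/(2\lambda))$, which is continuous in $\sigma$ by strict monotonicity. The density of $H$ is at most twice that of $N(0,\alpha^2+\sigma^2)$, hence at most $1$ on $[1/2,1]$. So the root satisfies $\gamma\ge c_0=\min(1/2,\delta/(1+2\lambda\delta))$. It follows that, for all $\sigma>0$,
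\[0<\tfrac12c_0^2\,\Prob(|\alpha V|\le\tfrac12)\le c_0^2\,\Prob(H\le\tfrac12)\le\gamma^2\E U^2\le(2\lambda)^{-2},\]
where the first inequality holds because $|V|$ is distributed as $|Z|$. The intermediate value theorem now gives a $\sigma$ with $\gamma^2\E U^2=\delta\sigma^2$.

\paragraph{The global null} Take $\ell\equiv1/2$ and $a_0=(1,\dots,1)$. Then $V$ is symmetric, so \eqref{eq:signal} and $R$ are unchanged when $\alpha$ is replaced by $-\alpha$. By uniqueness, $\alpha_*=0$. At $\alpha=0$ the system \eqref{eq:signal} is \eqref{eq:null}, which therefore has exactly one solution. Results~\ref{r1}--\ref{r3} and Corollary~\ref{c1} are now Results~\ref{r4}--\ref{r6} and Corollary~\ref{c2}. \qed

\end{document}
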